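\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\conv}{conv}

\title{Two ReLU Layers Express All Betti Numbers up to Degree $d\ge 3$\\
with $d+2$ Hidden Neurons, and No Fewer}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The topology of the image of a neural network is a measure of its expressivity. We study it for networks with one hidden layer, in which both the hidden and the output neurons are ReLUs and the input ranges over a Euclidean space. Beshkov showed that such a network expresses, up to homotopy, the wedge sum of spheres with Betti numbers $\beta_1,\dots,\beta_d$ using $\sum_k\beta_k(3k+2)$ hidden neurons, and conjectured that $\sum_k\beta_k(k+1)$ suffice. We prove that the hidden width need not depend on the Betti numbers. For $d\ge3$, one fixed hidden layer of $d+2$ neurons expresses every such wedge sum, with $O(d^2\sum_k\beta_k)$ output neurons. This hidden width is optimal: with $d+1$ hidden neurons, $\beta_d$ is bounded by a function of $d$, whatever the numbers of inputs and outputs. We then show that a fixed hidden layer of $13(d+1)$ neurons, followed by a sufficiently wide output layer, expresses the homotopy type of every finite connected $d$-dimensional complex, while some such complexes need at least $2d$ hidden neurons. Along the way we prove Beshkov's conjecture that the architecture $(d,d+1,d+1)$ expresses $S^d$ and $(d,d,d+1)$ does not.
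\end{abstract}

\section{Introduction}

Choosing an architecture restricts the shapes that a neural network can produce. For classifiers, this restriction is usually measured by the Betti numbers of a decision region. \citet{bianchini} introduced that measure, \citet{ergen} bounded it from above and below for deep ReLU networks, and \citet{grigsby} found obstructions caused by narrow layers.

For regression and generative tasks the natural object is the image of the network. \citet{naitzat} followed the topology of the image through the layers of trained networks. \citet{einevoll} and \citet{quotient} described the image as a quotient of the input space. The closest work to ours is that of \citet{beshkov}, who asked which architectures can produce prescribed Betti numbers from a contractible input. The networks there consist of two ReLU layers, a hidden one and an output one. By giving every sphere its own subnetwork, that paper expresses the wedge sum with Betti numbers $\beta_1,\dots,\beta_d$ by the architecture
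\[
\Big(d,\ \sum_{k=1}^d\beta_k(3k+2),\ \sum_{k=1}^d\beta_k(k+1)\Big).
\]
Its Conjecture 2.16 states that $d+1$ hidden neurons are necessary and sufficient for one sphere $S^d$, and that the hidden width for wedge sums then drops to $\sum_k\beta_k(k+1)$.

We ask how narrow the hidden layer can really be. Minimal widths have been studied for approximation and classification \citep{hanin,ren,chu}, but there the depth is unlimited and many narrow layers accumulate complexity. Here the depth is two. A narrow hidden layer bends the input into a bounded number of convex pieces, and the output layer maps each piece onto a contractible set. It is therefore not clear that a fixed hidden layer can lead to more than a few shapes.

\subsection{Our contributions}

We determine the hidden width needed for all Betti numbers exactly when $d\ge3$, and the hidden width needed for all homotopy types up to a constant factor. The table summarizes the results. They concern two ReLU layers on a Euclidean input space, with no limit on the numbers of inputs and outputs.

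\begin{center}
\begin{tabular}{lll}
\toprule
Hidden width & What can be expressed & Statement\\
\midrule
at most $d$ & nothing with $\beta_d\neq0$ & Proposition \ref{sphere}\\
$d+1$ & the sphere $S^d$ & Proposition \ref{sphere}\\
$d+1$ & nothing with $\beta_d>2(d+1)!\,(2d+4)^{d+1}$ & Theorem \ref{ceiling}\\
$d+2$, for $d\ge3$ & every finite wedge sum of spheres of dimensions $1,\dots,d$ & Theorem \ref{wedge}\\
less than $2d$ & not every finite connected $d$-complex & Proposition \ref{product}\\
$13(d+1)$ & every finite connected $d$-complex & Theorem \ref{universal}\\
\bottomrule
\end{tabular}
\end{center}

In both of the main constructions the weights of the hidden layer depend only on $d$, and the target space is encoded entirely in the output layer. For wedge sums, the hidden layer is the one that Beshkov proposed for a single sphere, plus one neuron. We optimize the hidden width, not the total number of neurons. Our output layer for wedge sums is wider than Beshkov's by a factor $O(d^2)$.

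\section{Results}

We first fix our conventions. Let $\sigma(u)=\max(0,u)$, applied coordinatewise to vectors. A \emph{layer} is a map $q\mapsto\sigma(Aq+b)$. A network of \emph{architecture} $(n_0,m,n)$ is a composition $\Phi=\Psi\circ\Phi_1$ of a hidden layer $\Phi_1:\R^{n_0}\to\R^m$ and an output layer $\Psi:\R^m\to\R^n$. Its \emph{hidden width} is $m$, and its \emph{hidden representation} is
\[
X=\Phi_1(\R^{n_0})\subset\R^m_{\ge0}.
\]
The network \emph{expresses} a space $L$ if $\Psi(X)\simeq L$, where $\simeq$ is homotopy equivalence. A \emph{polyhedron} is a finite union of closed convex polyhedra, possibly unbounded. A \emph{polytope} is bounded and convex. For a vector $v$ and an index set $B$, we write $v_B$ for the restriction and $v(B)=\sum_{l\in B}v_l$.

We use four standard facts.
\begin{enumerate}
\item[(F1)] A proper continuous surjection between connected, locally compact, separable metric absolute neighborhood retracts (ANRs) is a homotopy equivalence if its fibers are polytopes. This is the theorem of \citet{smale} combined with Whitehead's theorem. Polyhedra are ANRs. So is the space obtained by attaching a polyhedron to a compact polyhedron along a map defined on a compact subpolyhedron \citep{hu}.
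\item[(F2)] If a compact polyhedron is covered by finitely many subpolyhedra, and all their nonempty intersections are contractible, then it is homotopy equivalent to the nerve of the cover \citep{bjorner}.
\item[(F3)] A contractible subpolyhedron of a contractible polyhedron is a strong deformation retract of it \citep[Corollary 0.20]{hatcher}.
\item[(F4)] For a piecewise-linear map with finitely many pieces on a polyhedron, every compact subset of the image lies in the image of a bounded set. This follows from the bound of \citet{hoffman} on each piece.
\end{enumerate}

We begin with one sphere, and then show that its hidden width cannot support arbitrarily many spheres. Next we prove a lemma that confines all changes of topology to a chosen polytope in the hidden space. The two main constructions are two choices of this polytope.

\subsection{One sphere with $d+1$ hidden neurons}

The fibers of a layer are convex, because each is defined by linear equations and inequalities. That such collapses create no topology is also the idea behind the quotient homology of \citet{quotient}.

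\begin{lemma}\label{convex}
The image of a nonempty convex polyhedron under a layer is contractible. In particular, $X$ is contractible.
\end{lemma}

\begin{proof}
For a polytope this is (F1). In general, (F4) puts every compact subset of the image inside the image of a polytope. So the image is a polyhedron whose homotopy groups all vanish.
\end{proof}

\begin{definition}
For $x\in\R^d$ let $z=(x_1,\dots,x_d,1-\sum_{l\le d}x_l)$. The \emph{simplex layer} of width $d+1$ is the map $x\mapsto h=\sigma(z)$.
\end{definition}

This is the hidden layer in Beshkov's conjecture. Its hidden representation is
\begin{equation}\label{cup}
X=\Big\{h\ge0:\sum_l h_l=1\Big\}\cup\Big\{h\ge0:\sum_l h_l\ge1,\ \min_l h_l=0\Big\}.
\end{equation}
The output layer below also comes from the conjecture.

\begin{proposition}\label{sphere}
Let $d\ge1$. Follow the simplex layer by $p=\sigma(h-2s\one)$, where $s=\sum_lh_l-1$. The image is exactly the boundary of the simplex $\{p\in\R^{d+1}:p\ge0,\ \sum_lp_l\le1\}$, so it is homeomorphic to $S^d$. The image of every network of hidden width at most $d$ has $\beta_d=0$.
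\end{proposition}

\begin{proof}
The points of $X$ with $s=0$ are fixed, and they form the facet $\sum_lp_l=1$. If $s>0$, then $\min_lp_l=0$ and $\sum_lp_l\le\max(0,1+s-2s)\le1$. So the image lies in the boundary.

Conversely, let $p\ge0$ have $\sum_lp_l\le1$ and $r$ positive coordinates, with $1\le r\le d$. Put $s=(1-\sum_lp_l)/(2r-1)$ and add $2s$ to each positive coordinate. The resulting point $h$ has coordinate sum $1+s$, lies in $X$, and maps to $p$. The origin is the image of $(2,0,\dots,0)$.

Now let $m\le d$. If the affine map of the hidden layer is onto, then $X=\R^m_{\ge0}$ and the image is contractible by Lemma \ref{convex}. Otherwise the image has dimension at most $m-1<d$.
\end{proof}

\subsection{A ceiling on the Betti numbers at hidden width $d+1$}

Write the output neurons as $\sigma(\ell_i)$, with $\ell_i(q)=\langle a_i,q\rangle+b_i$.

\begin{definition}
For a linear subspace $U\subset\R^m$, let $\Omega_U$ be the set of points $q$ such that $U$ and the vectors $\{a_i:\ell_i(q)>0\}$ together span $\R^m$. The \emph{full-rank set} is $\Omega=\Omega_{\{0\}}$.
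\end{definition}

The set $\Omega$ is open, and each of its points is a whole fiber of $\Psi$. This spanning criterion is familiar from work on the injectivity of ReLU layers \citep{behrmann,puthawala,haider}. We need a bound on the number of components of $\Omega$ that does not involve the number of neurons.

\begin{lemma}\label{components}
Let $R$ be a bounded convex set, cut out of an affine subspace of dimension at most $k$ by at most $f$ strict or weak linear inequalities, where $f\ge1$. If $U$ has codimension $\rho$, then $R\cap\Omega_U$ has at most $\rho!\,(f+\rho)^k$ connected components.
\end{lemma}

\begin{proof}
We use induction on $k+\rho$. Given finitely many points in different components, we can tighten the strict inequalities to weak ones that still hold at these points. The points remain in different components, so we may assume that $R$ is a polytope. If $R$ is a point or $\rho=0$, there is at most one component.

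Suppose that every component meets the relative boundary of $R$. There are at most $f$ facets, so induction gives at most $f\cdot\rho!\,(f+\rho)^{k-1}$ components.

Otherwise, take a point $q_0$ in a component that misses the relative boundary. Choose a set $S$ of $\rho$ neurons that are positive at $q_0$ and whose weights span $\R^m$ together with $U$. The set
\[
R_S=\{q\in R:\ell_i(q)>0\text{ for all }i\in S\}
\]
is convex, contains $q_0$, and lies in $\Omega_U$. Hence it misses the relative boundary too.

We claim that at every $q\in R$ some $\ell_i$ with $i\in S$ is positive. If not, all these functions increase along the ray from $q$ through $q_0$. That ray would then reach the relative boundary of $R$ inside $R_S$, a contradiction.

So $R$ is covered by the $\rho$ convex sets $R\cap\{\ell_i>0\}$, $i\in S$, each defined by at most $f+1$ inequalities. On the $i$-th of them, $\Omega_U$ agrees with $\Omega_{U+\R a_i}$, and $U+\R a_i$ has codimension $\rho-1$. Induction gives at most $\rho\cdot(\rho-1)!\,(f+\rho)^k$ components.
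\end{proof}

\begin{theorem}\label{ceiling}
Let $d\ge1$. For all $n_0$ and $n$, the image of a network of architecture $(n_0,d+1,n)$ satisfies
\[
\beta_d\le 2\,(d+1)!\,(2d+4)^{d+1}.
\]
\end{theorem}

\begin{proof}
If the affine map of the hidden layer is onto, the image is contractible as before. Otherwise that affine map takes its values in a hyperplane $V\subset\R^{d+1}$. Every point of $X$ then lies in $V$ or has a zero coordinate.

Let $D=\{h\ge0:\sum_lh_l\le\lambda\}$. By (F4), it suffices to bound $\beta_d(\Psi(X\cap D))$ for every $\lambda>0$. Put
\[
G=(\Omega\cap\operatorname{int}D)\setminus V,\qquad Z=\Psi(D),\qquad Z'=\Psi(D\setminus G).
\]
The set $D\setminus G$ is the union of $\partial D$, of $V\cap D$, and of finitely many polytopes on which $\Psi$ is affine of rank at most $d$. Hence $Z'$ is a compact polyhedron of dimension at most $d$. It contains $\Psi(X\cap D)$, so $H_d(\Psi(X\cap D))$ injects into $H_d(Z')$.

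Each point of $G$ is a whole fiber of $\Psi$, so $\Psi$ induces a homeomorphism $D/(D\setminus G)\to Z/Z'$. Both $D$ and $Z$ are contractible, the latter by Lemma \ref{convex}. Therefore
\[
H_d(Z')\cong H_{d+1}(Z,Z')\cong H_{d+1}(D,D\setminus G)\cong H_d(D\setminus G).
\]
By Alexander duality, the rank of the last group is the number of components of $G$. The set $\operatorname{int}D\setminus V$ consists of at most two convex sets, each defined by at most $d+3$ inequalities. Apply Lemma \ref{components} to each, with $k=\rho=d+1$ and $f=d+3$.
\end{proof}

\subsection{Confining the gluing to a polytope}

An output neuron is active on a whole half-space, so an intended gluing tends to come with many unintended ones. The next lemma removes their effect outside a polytope of our choice.

\begin{lemma}\label{confine}
(Confinement lemma) Let $X\subset\R^m_{\ge0}$ be any hidden representation. Let $Q\subset\R^m_{\ge0}$ be a polytope, defined in $\R^m$ by $r$ inequalities, such that $X\cap Q$ is contractible. Then any layer $\Psi_0$ on $\R^m$ can be extended by $(m+1)r$ neurons to a layer $\Psi$ with
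\[
\Psi(X)\simeq\Psi_0(X\cap Q).
\]
\end{lemma}

\begin{proof}
For each defining inequality $\ell\le0$ of $Q$, add the neurons
\[
\sigma(\ell(q)),\qquad \sigma(\ell(q)-q_j)\quad(j=1,\dots,m).
\]
They all vanish on $Q$, and outside $Q$ at least one is positive. Since $Q$ is bounded, the resulting layer $\Psi$ is proper.

Let $q\in X\setminus Q$, say with $\ell(q)>0$. Then $q_j=0$ exactly when the outputs $\sigma(\ell(q)-q_j)$ and $\sigma(\ell(q))$ agree. So all points of $X$ with the same output as $q$ have the same set of zero coordinates. The points of $X$ with a given set of zero coordinates form a convex set, namely an affine image of one activation region of the hidden layer. The fibers of $\Psi$ in $\R^m$ are convex as well. Hence the fiber of $\Psi|_X$ through $q$ is a polytope.

Let $\tilde Y$ be obtained by attaching $X$ to $\Psi_0(X\cap Q)$ along $\Psi_0|_{X\cap Q}$. The layer $\Psi$ induces a proper surjection $\tilde Y\to\Psi(X)$ whose fibers are points or the polytopes just described. By (F1) it is a homotopy equivalence. By Lemma \ref{convex} and (F3), $X$ strongly deformation retracts onto $X\cap Q$. So $\tilde Y$ deformation retracts onto $\Psi_0(X\cap Q)$.
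\end{proof}

\begin{remark}
The same proof works when the input is restricted to a cube whose hidden representation contains $X\cap Q$. By (F4), Theorems \ref{wedge} and \ref{universal} therefore also hold on all sufficiently large cubes centered at the origin.
\end{remark}

\subsection{All wedge sums of spheres with $d+2$ hidden neurons}

Let $d\ge3$. Split $\{1,\dots,d+1\}$ into two sets $I$ and $J$, each with at least two elements.

\begin{definition}
The \emph{split simplex layer} consists of the simplex layer $h=(h_1,\dots,h_{d+1})=\sigma(z)$ and one more neuron, $h_0=\sigma(d+1+z(I))$.
\end{definition}

On the hidden space $\R^{d+2}$ define the affine functions
\[
s=h(I)+d+1-h_0,\qquad t=h(J)+h_0-d-2.
\]
They identify the hidden space with the hyperplane $h(I)+h(J)=1+s+t$ in the space of triples $(h,s,t)$. At an input with $h_0>0$ we have $s=\sum_{i\in I}\sigma(-z_i)$ and $t=\sum_{j\in J}\sigma(-z_j)$. It follows that a point of the hidden space with $h_0>0$ lies in $X$ exactly when
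\begin{equation}\label{split}
h\ge0,\quad s\ge0,\quad t\ge0,\qquad s\cdot\min_{i\in I}h_i=0,\qquad t\cdot\min_{j\in J}h_j=0.
\end{equation}
Indeed, given such a point, we obtain $z$ from $h$ by lowering one zero coordinate in $I$ by $s$ if $s>0$, and one in $J$ by $t$ if $t>0$.

The idea is to assign to each sphere a chord with both ends in $X$, and to collapse the direction of that chord near its ends. The pieces of $X$ at the two ends then close up into a sphere. We put the chords in convex position, so that any number of them can be treated independently.

\paragraph{The chords.}
Suppose that we want $N\ge1$ spheres, of dimensions $k_1,\dots,k_N\in\{1,\dots,d\}$. For $a=1,\dots,N$ choose $w^a\in(\frac1{d+1},1)^{d+1}$ such that the $w^a_I$ are distinct Euclidean unit vectors, and so are the $w^a_J$. This is possible because $|I|,|J|\ge2$. Note that $w^a(I)>1$ and $w^a(J)>1$. Define linear forms in $(h,s,t)$ by
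\[
\eta^a_i=h_i-\frac{w^a_i}{w^a(I)-1}\,t\quad(i\in I),\qquad
\eta^a_j=h_j-\frac{w^a_j}{w^a(J)-1}\,s\quad(j\in J),\qquad
g^a=\sum_{l=1}^{d+1}(1-w^a_l)\,\eta^a_l .
\]
Since $w^a_I$ and $w^a_J$ are unit vectors, on the hidden space we have
\[
g^a=\sum_l(1-w^a_l)h_l-s-t=1-\langle w^a,h\rangle .
\]
The zero set of $\eta^a$ in the hidden space is the line through the two points
\[
p^a:\ (h_I,h_J,s,t)=(0,\ w^a_J,\ w^a(J)-1,\ 0),\qquad
q^a:\ (h_I,h_J,s,t)=(w^a_I,\ 0,\ 0,\ w^a(I)-1).
\]
For $b\neq a$, the Cauchy--Schwarz inequality gives $g^b(p^a)>0$ and $g^b(q^a)>0$. So we can fix $M>(d+1)^2$ such that $\eta^b_l+Mg^b$ is positive at $p^a$ and $q^a$ for all $l$ and all $b\neq a$.

\paragraph{The polytope.}
Choose nonempty sets $I_a\subset I$ and $J_a\subset J$ with $|I_a|+|J_a|=d+2-k_a$. These will control the dimension of the $a$-th sphere. Let $Q$ be the subset of the hidden space given by
\begin{align}
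&h\ge0,\quad s\ge0,\quad t\ge0,\tag{Q1}\\
&\eta^a_l+Mg^a\ge0 &&\text{for all $a$ and $l$},\tag{Q2}\\
&h(B)\le Mh_l+\tfrac13g^a &&\text{for all $a$, all $B\in\{I_a,J_a\}$ and all $l\in B$}.\tag{Q3}
\end{align}
The choice of $M$ gives $w^a(B)<Mw^a_l$ for all $B$ and $l$. Hence $p^a\in Q$, and the only inequalities that are tight at $p^a$ are
\begin{equation}\label{tight}
h_I\ge0,\qquad t\ge0,\qquad\text{(Q2) for the index $a$},\qquad\text{(Q3) for the index $a$ and $B=I_a$}.
\end{equation}
The symmetric statement holds at $q^a$.

\begin{lemma}\label{polytope}
The set $Q$ is a polytope in $\R^{d+2}_{\ge0}$ on which $h_0>0$ and $g^a\ge0$. The zeros of $g^a$ on $X\cap Q$ are exactly $p^a$ and $q^a$. The set $X\cap Q$ is contractible.
\end{lemma}

\begin{proof}
Summing (Q2) with the positive weights $1-w^a_l$ gives $g^a\ge0$, that is, $\langle w^a,h\rangle\le1$. So $h(I)+h(J)\le d+1$ and $s+t\le d$. Hence $Q$ is bounded, and $h_0=h(I)+d+1-s\ge1$ on $Q$. In particular, \eqref{split} describes $X$ inside $Q$.

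If $g^a=0$ at a point of $Q$, then (Q2) gives $\eta^a\ge0$, and so $\eta^a=0$. By (Q1) the point lies on the segment $[p^a,q^a]$. The ends of this segment satisfy \eqref{split}. Its interior points do not, since $s$, $t$ and all $h_l$ are positive there.

Finally, consider the maps
\[
(h,s,t)\longmapsto\frac{(h,\ \tau s,\ \tau t)}{h(I)+h(J)-\tau s-\tau t},\qquad 0\le\tau\le1 .
\]
On $Q$ the denominator is at least $1$, and the value lies in the hidden space. The inequalities (Q1)--(Q3) are homogeneous, and $\eta^a_l$ and $g^a$ can only grow when $s$ and $t$ decrease. So these maps preserve $Q$. They also preserve \eqref{split}. As $\tau$ runs from $1$ to $0$, they deformation retract $X\cap Q$ onto the convex set $Q\cap\{s=t=0\}$.
\end{proof}

\paragraph{The picture near one chord.}
Fix $a$, write $\eta=\eta^a$ and $g=g^a$, and regard $g$ as a linear function of $\eta\in\R^{d+1}$. For $i\in I$, let $\Lambda_i\subset\R^{d+1}$ be the convex cone given by
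\[
\eta_i=0,\qquad \eta_I\ge0,\qquad \eta_l+Mg\ge0\ \ (\text{all }l),\qquad \eta(I_a)\le M\eta_l+\tfrac13g\ \ (l\in I_a).
\]
For $j\in J$, define $\Lambda_j$ in the same way with $J$ and $J_a$ in place of $I$ and $I_a$. Let $\Lambda=\bigcup_l\Lambda_l$. The inequalities $\eta_l+Mg\ge0$ show that $g>0$ on $\Lambda\setminus\{0\}$ and that the base $\Lambda\cap\{g=1\}$ is compact.

\begin{lemma}\label{link}
For all small $\eps>0$, the map $\eta$ sends $X\cap Q\cap\{g\le\eps\}$ onto $\Lambda\cap\{g\le\eps\}$. The base of $\Lambda$ is homotopy equivalent to $S^{k_a-1}$.
\end{lemma}

\begin{proof}
By Lemma \ref{polytope} and compactness, $X\cap Q\cap\{g\le\eps\}$ lies in arbitrarily small neighborhoods of $p^a$ and $q^a$ when $\eps$ is small. Near $p^a$ we have $s>0$ and $h_J>0$, so \eqref{split} says that $t=0$ and $\min_{i\in I}h_i=0$. On the hyperplane $t=0$, the map $\eta$ is an affine isomorphism onto $\R^{d+1}$ that sends $p^a$ to $0$ and satisfies $\eta_I=h_I$. By \eqref{tight}, it identifies a neighborhood of $p^a$ in $X\cap Q$ with a neighborhood of $0$ in $\bigcup_{i\in I}\Lambda_i$. In the same way, $q^a$ contributes $\bigcup_{j\in J}\Lambda_j$. This proves the first claim.

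Partition $\{1,\dots,d+1\}$ into \emph{blocks}: the sets $I_a$ and $J_a$, and the remaining singletons. There are $k_a+1$ blocks. We claim that, for a nonempty index set $S$,
\[
\bigcap_{l\in S}\Lambda_l\neq\{0\}\iff\text{some block is disjoint from }S.
\]
If a block $B$ is disjoint from $S$, then its indicator vector lies in the intersection, because $|B|\le M$. Conversely, suppose that $S$ meets every block and that $\eta$ lies in the intersection. As $S$ meets both $I$ and $J$, we have $\eta\ge0$, and the inequalities for both $I_a$ and $J_a$ hold. The vector $\eta$ vanishes outside $I_a\cup J_a$. It also has a zero in each of $I_a$ and $J_a$, so $\eta(I_a)\le g/3$ and $\eta(J_a)\le g/3$. Then $g\le\sum_l\eta_l\le2g/3$, which forces $\eta=0$.

The base is covered by the polytopes $\Lambda_l\cap\{g=1\}$. By the claim, the nerve of this cover is the union of $k_a+1$ simplices, whose vertex sets are the complements of the blocks. Any $k_a$ of these simplices share a face, and all of them together do not. Two applications of (F2) show that the base is homotopy equivalent to the boundary of a $k_a$-simplex.
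\end{proof}

\begin{theorem}\label{wedge}
Let $d\ge3$, and let $\beta_1,\dots,\beta_d$ be nonnegative integers with sum $N\ge1$. There is a network of architecture
\[
\big(d,\ d+2,\ 3(d+3)^2N\big)
\]
that expresses $\bigvee_{k=1}^d\bigvee^{\beta_k}S^k$. Its hidden layer is the split simplex layer, whatever the $\beta_k$ are.
\end{theorem}

\begin{proof}
List the dimensions of the spheres as $k_1,\dots,k_N$ and build $Q$ as above. Choose $\eps>0$ so small that Lemma \ref{link} holds for every $a$ and the sets $X\cap Q\cap\{g^a\le\eps\}$ are pairwise disjoint. Let $\Psi_0$ consist of $N$ groups of neurons, the $a$-th being
\[
\sigma(\eps-\omega^a_l),\qquad \omega^a_l=\eta^a_l+(M+1)g^a,\qquad l=1,\dots,d+1 .
\]
By (Q2) we have $\omega^a_l\ge g^a$ on $Q$, so the $a$-th group vanishes wherever $g^a\ge\eps$ on $Q$. Thus at most one group is nonzero at any point of $X\cap Q$. Let $Y_a$ be the image of $X\cap Q$ under the $a$-th group. It contains the origin, and
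\[
\Psi_0(X\cap Q)=Y_1\vee\dots\vee Y_N .
\]

We show that $Y_a\simeq S^{k_a}$. The linear map $\eta^a\mapsto\omega^a$ is the identity plus a rank-one matrix with positive entries, so it is invertible. It takes $\Lambda$ to a cone $\Lambda'$ whose nonzero points have only positive coordinates. Since $\sigma(\eps-u)=\eps-\min(\eps,u)$, Lemma \ref{link} shows that $Y_a$ is a reflected copy of
\[
Y'=\{\min(\eps,\omega):\omega\in\Lambda'\},
\]
where the minimum is taken coordinatewise.

Cut $Y'$ along $\max_ly_l=\eps/2$. The part with $\max_ly_l\le\eps/2$ is unaffected by the minimum, so it is a cone over a copy of the base of $\Lambda$. The other part is a compact subset of the open positive orthant. For $\theta\ge1$ it is preserved by $y\mapsto\min(\eps,\theta y)$, because
\[
\min(\eps,\theta\min(\eps,\omega))=\min(\eps,\theta\omega).
\]
This map is the identity for $\theta=1$ and constant for large $\theta$. So both parts are contractible, and $Y'$ is homotopy equivalent to the suspension of their intersection. By Lemma \ref{link}, $Y_a\simeq S^{k_a}$.

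By Lemmas \ref{polytope} and \ref{confine}, $\Psi_0$ extends to a layer $\Psi$ with $\Psi(X)\simeq\bigvee_aS^{k_a}$. The polytope $Q$ is defined by at most $d+3+2(d+1)N\le(3d+5)N$ inequalities. Hence $\Psi$ has at most $(d+1)N+(d+3)(3d+5)N\le3(d+3)^2N$ neurons, and we pad it with zero neurons.
\end{proof}

Together with Proposition \ref{sphere} and Theorem \ref{ceiling}, this gives the exact threshold.

\begin{corollary}
For $d\ge3$, the least hidden width at which networks express every sequence of Betti numbers $(\beta_1,\dots,\beta_d)$ is $d+2$.
\end{corollary}

\subsection{From wedge sums to all homotopy types}

Wedge sums of spheres have free fundamental groups, no torsion in homology, and trivial cup products. A hidden layer that is wider by a constant factor removes all of these restrictions.

\begin{theorem}\label{universal}
Let $d\ge1$ and $m=13(d+1)$. For every finite connected simplicial complex $L$ of dimension at most $d$, there are $n$ and a network of architecture $(m-1,m,n)$ that expresses $L$. Its hidden layer is the simplex layer of width $m$, whatever $L$ is.
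\end{theorem}

\begin{proof}[Proof sketch]
The complete proof is in Appendix \ref{appendix}. We replace $L$ by a union of grid cubes and cover it by $d+1$ contractible pieces. We bend the grid so that its cubes become faces of a polytope, enlarge each piece to a convex set, and place these sets on different facets of $X$. The output layer must now glue them along the grid without filling the holes of $L$. We arrange that they are glued only along the grid and along a contractible set attached to its boundary. Lemma \ref{confine} takes care of the rest of $X$.
\end{proof}

The hidden width in this theorem cannot be reduced to $d+O(1)$.

\begin{proposition}\label{product}
A network that expresses the $d$-dimensional complex $(S^1\vee S^1)^d$ has hidden width at least $2d$.
\end{proposition}

\begin{proof}
Let $y=\sigma(Aq+b)$ and $y'=\sigma(Aq'+b)$ be two outputs. The standard inequality $(\sigma(u)-\sigma(u'))(u-u')\ge(\sigma(u)-\sigma(u'))^2$ gives
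\[
\langle A^{\mathsf T}(y-y'),\,q-q'\rangle\ge\|y-y'\|^2 .
\]
So $A^{\mathsf T}:\R^n\to\R^m$ is injective on the image. Like every polyhedron, the image deformation retracts onto its intersection with a large cube. It is therefore homotopy equivalent to a compact polyhedron in $\R^m$. By \citet[Corollary 3]{bkk}, no complex homotopy equivalent to a product of $d$ connected graphs, each with first Betti number $2$, even immerses in $\R^{2d-1}$.
\end{proof}

\section{Discussion}

The growth of the hidden layer in earlier constructions came from giving each sphere its own hidden neurons. Our results show that the dimension of the target, and not its number of holes, decides how many hidden neurons suffice.

\subsection{A hierarchy by hidden width}

\citet{beshkov} proposed to rank spaces by the architectures that express them, and compared products with wedge sums through upper bounds. Our lower bounds give separations that hold against all networks of this type. For $d\ge3$, one $d$-sphere needs exactly $d+1$ hidden neurons, and a wedge sum of sufficiently many $d$-spheres needs exactly $d+2$. The product $(S^1\vee S^1)^d$ needs at least $2d$, although a wedge sum with the same Betti numbers needs at most $d+2$.

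\subsection{The role of the assumptions}

The ReLU in the output layer is essential. With an affine output layer, the image is a union of at most $2^m$ convex sets, so all Betti numbers are bounded in terms of $m$. Our theorems can equally be read as statements about the second hidden representation of a deeper network. The constructions use exactly tuned weights, and we make no claim about their stability or about finding them by training.

\subsection{Remaining gaps}

For $d=1$ and $d=2$, the least hidden width for all Betti numbers lies between $d+2$ and $5$, where the upper bound uses three inputs. We have not determined it. For all homotopy types, the constant lies between $2$ and $13$. We also do not know whether $\sum_i(d_i+1)$ hidden neurons are necessary for the product of spheres $\prod_iS^{d_i}$. That many suffice, by running the networks of Proposition \ref{sphere} side by side.

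\appendix
\section{Proofs}\label{appendix}

This appendix proves Theorem \ref{universal}. Throughout, $L$ is a finite connected simplicial complex of dimension at most $d$, and $E=2d+2$. A \emph{unit cell} is a closed face, of any dimension, of the cubical grid with vertex set $\mathbb Z^E$. An \emph{even cell} is a closed face of the grid with vertex set $2\mathbb Z^E$.

The proof uses three lemmas. The first puts $L$ on a grid. The second builds neurons that glue along a long path. The third replaces the pieces of $L$ by convex sets. The cover in the first lemma follows the classical argument that bounds geometric category by dimension \citep{fox}.

\begin{lemma}\label{grid}
(Grid lemma) There are an even integer $T\ge2$ and contractible unions of even cells $K_0,\dots,K_d\subset[0,T]^E$ such that $K=\bigcup_jK_j\simeq L$ and each $K_j$ contains
\[
F=\{x\in[0,T]^E:\min_bx_b=0\}.
\]
\end{lemma}

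\begin{proof}
We work with unit cells and scale by $2$ at the end. After a barycentric subdivision, the vertices of $L$ can be colored by $0,\dots,d$ so that no simplex repeats a color. For each color $j$, draw a comb $C_j$ in the planar unit grid. It has a horizontal spine and one vertical tooth of length $1$ for each vertex of color $j$.

For $x\in C_0\times\dots\times C_d\subset\R^E$, let $S(x)$ be the set of vertices $v$ such that the component of $x$ of the color of $v$ lies on the tooth of $v$ and off the spine. Let $K^v$ be the set of $x$ for which this component is the tip of the tooth of $v$ and $S(x)$ is a simplex of $L$. Then $K^v$ is a union of unit cells.

For a nonempty set $\tau$ of vertices, $\bigcap_{v\in\tau}K^v$ is empty unless $\tau$ is a simplex of $L$. If $\tau$ is a simplex, the intersection is nonempty and contractible. To contract it, move each component whose color is absent from $\tau$ down to its spine, and then along the spine to one end. By (F2), $\bigcup_vK^v\simeq L$.

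Translate this union by an integer vector into $[1,T]^E$, for a large integer $T$. Join one of its grid vertices with least first coordinate to $F$, by a segment parallel to the first axis. Let $K$ be the union of the sets $K^v$, this segment and $F$. Since $F$ is contractible, $K\simeq L$.

Fix a color $j$. The set $F$ and the sets $K^v$ of color $j$ are disjoint and contractible. Take the graph of grid edges of $K$, contract the part lying in each of these sets to a vertex, and choose a spanning tree of the result. Let $K_j$ be the union of these sets and the edges of the tree. It is contractible. The edges of the added segment are bridges, so they lie in every spanning tree. Hence $\bigcup_jK_j=K$.
\end{proof}

We now bend the interval $[0,T]$ onto the boundary of a polytope, by a variant of the usual lifting to a parabola. Put
\[
\gamma(u)=(u,\ u^2,\ (-1)^u)\quad(u=-1,0,\dots,T),\qquad P=\conv\{\gamma(-1),\dots,\gamma(T)\}\subset\R^3 .
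\]
The expressions $(u-i)^2$ and $(u-i)(u-i-1)$ are affine in $\gamma(u)$ and nonnegative for integers $u$ and $i$. So each $\gamma(i)$ is a vertex of $P$, and each segment $[\gamma(i),\gamma(i+1)]$ is an edge. Let $\Pi$ be the path through $\gamma(0),\dots,\gamma(T)$. We identify it with $[0,T]$, linearly on each edge.

For $i=0,\dots,T$, let $\pi_i$ and $\delta_i$ be the affine functions on $\R^3$ with
\[
\pi_i(\gamma(u))=\frac{1+(-1)^{u-i}}2,\qquad
\delta_i(\gamma(u))=\frac{(u-i)^2-1+\pi_i(\gamma(u))}4=\Big\lfloor\frac{(u-i)^2}4\Big\rfloor .
\]
Thus $\delta_i\ge0$ on $P$, and the vertices at which it vanishes are those with $|u-i|\le1$. Fix numbers $1\le c_0<c_1<\dots<c_d<2$ and define
\[
f_{ij}=\pi_i-c_j\delta_i,\qquad
\Gamma_j=\{x\in P:\text{for every $i$, }f_{ij}(x)\le0\text{ or }\delta_i(x)=0\}.
\]
The function $f_{ij}$ equals $1$ at $\gamma(i)$, equals $0$ at $\gamma(i\pm1)$, and is nonpositive at all other vertices. We have $\Gamma_0\subset\dots\subset\Gamma_d$. For $j<j'$ and $x\in P$,
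\begin{equation}\label{glue}
\sigma(f_{ij}(x))=\sigma(f_{ij'}(x))\ \text{ for all }i\iff x\in\Gamma_j .
\end{equation}
Let $B_j=\{x\in\Gamma_j:f_{ij}(x)\le0\text{ for all }i\ge1\}$. These sets also increase with $j$.

\begin{lemma}\label{path}
(Path lemma) We have $\Gamma_j=B_j\cup\Pi$ and $B_j\cap\Pi=\{\gamma(0)\}$. The polyhedron $B_j$ is contractible and contains $\gamma(-1)$.
\end{lemma}

\begin{proof}
On an edge of $\Pi$ that contains $\gamma(i)$ we have $\delta_i=0$, and on every other edge $f_{ij}\le0$. So $\Pi\subset\Gamma_j$. On the edge $[\gamma(i-1),\gamma(i)]$, the function $f_{ij}$ is positive except at $\gamma(i-1)$. So $B_j\cap\Pi=\{\gamma(0)\}$.

Let $x\in\Gamma_j\setminus B_j$. Then $f_{ij}(x)>0$ for some $i\ge1$, and hence $\delta_i(x)=0$. So
\[
x=\mu\,\gamma(i-1)+(1-\mu-\nu)\,\gamma(i)+\nu\,\gamma(i+1)
\]
is a convex combination, whose last term is absent if $i=T$. Suppose that $\mu,\nu>0$. Then $\delta_{i-1}(x)=\nu>0$ and $\delta_{i+1}(x)=\mu>0$. Since $x\in\Gamma_j$, both $f_{i-1,j}(x)$ and $f_{i+1,j}(x)$ are nonpositive. But their sum is $(2-c_j)(\mu+\nu)>0$. Hence $\mu=0$ or $\nu=0$, and $x\in\Pi$.

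Finally, $B_j$ is the union of its two convex subsets given by $f_{0j}\le0$ and by $\delta_0=0$. Both contain $\gamma(-1)$, so $B_j$ is star-shaped.
\end{proof}

We regard $F$ and the $K_j$ as subsets of $\Pi^E\subset P^E$. Let $W_j$ be the set of points of $\Gamma_j^E$ that have at least one of their $E$ components in $B_j$. The $W_j$ increase with $j$, and Lemma \ref{path} gives
\[
\Gamma_j^E=W_j\cup\Pi^E,\qquad W_j\cap\Pi^E=F .
\]
Define the polytopes $Q_j$ and their subpolyhedra $A_j$ by
\[
Q_j=\conv(W_j\cup K_j)\subset P^E,\qquad A_j=Q_j\cap\Gamma_j^E .
\]

\begin{lemma}\label{hull}
(Convex hull lemma) Each $A_j$ is contractible, and $\bigcup_jA_j\simeq L$.
\end{lemma}

\begin{proof}
Put $\hat K_j=Q_j\cap\Pi^E$ and $\hat K=\bigcup_j\hat K_j$. Then $A_j=W_j\cup\hat K_j$ and $\bigcup_jA_j=W_d\cup\hat K$.

\textbf{Step 1:} $\hat K_j\simeq K_j$ and $\hat K\simeq K$.

Every unit cell $\phi$ of $\Pi^E$ is a product of faces of $P$, so it is a face of $P^E$. Using $W_j\cap\Pi^E=F\subset K_j$, we get
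\[
\hat K_j\cap\phi=\conv\big((W_j\cup K_j)\cap\phi\big)=\conv(K_j\cap\phi).
\]
The cell $\phi$ is a product of points and unit intervals. Let $v_\phi$ be the vertex obtained by replacing each interval with its even endpoint. Checking one coordinate at a time shows that every even cell that meets $\phi$ contains $v_\phi$.

It follows that $K_j\cap\phi$ and $\hat K_j\cap\phi$ are either both empty or both star-shaped about $v_\phi$. The same holds for $K\cap\phi$ and $\hat K\cap\phi$. A nonempty intersection of unit cells is again a unit cell. So the unit cells induce covers of $K_j$ and $\hat K_j$ that satisfy (F2) and have the same nerve, and likewise for $K$ and $\hat K$.

\textbf{Step 2:} Adding $W_j$ does not change the homotopy type.

By Lemma \ref{path} and (F3), $B_j$ strongly deformation retracts onto $\gamma(0)$. Extend this homotopy by the identity on $\Pi$, and apply it in all $E$ components. The resulting homotopy of $\Gamma_j^E$ fixes $\Pi^E$, keeps $W_j$ inside itself, and ends by mapping $W_j$ onto $F$. So $A_j$ deformation retracts onto $\hat K_j$. Taking $j=d$, the same homotopy retracts $W_d\cup\hat K$ onto $\hat K$. Step 1 and Lemma \ref{grid} finish the proof.
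\end{proof}

It remains to place the polytopes $Q_j$ in the hidden space and glue them. The placement is a sheared version of the Cayley embedding from polytope theory.

\begin{proof}[Proof of Theorem \ref{universal}]
\textbf{Step 1:} The polytope.

The point $x_*=(\gamma(-1),\dots,\gamma(-1))$ is a vertex of $P^E$ and lies in every $Q_j$. Choose an affine automorphism $\alpha$ of $\R^{3E}$ with $\alpha(x_*)=0$, all of whose coordinates are positive on $P^E\setminus\{x_*\}$. Let $e_0,\dots,e_d$ be the standard basis of $\R^{d+1}$, and define
\[
\iota_j(x)=\big(2(\one-e_j),\ \alpha(x),\ c_j\alpha(x)\big)\in\R^{d+1}\times\R^{3E}\times\R^{3E},\qquad
Q=\conv\bigcup_j\iota_j(Q_j).
\]
The ambient dimension is $d+1+6E=13(d+1)=m$. Let $X$ be the hidden representation of the simplex layer of width $m$. The points of $Q$ are nonnegative, with coordinate sum at least $2d>1$. By \eqref{cup}, $X\cap Q$ consists of the points of $Q$ that have a zero coordinate.

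A point of $Q$ is a convex combination $\sum_j\lambda_j\iota_j(x^j)$ with $x^j\in Q_j$. It has a zero in the first block exactly when some $\lambda_j=1$. It has a zero in one of the other blocks exactly when $x^j=x_*$ for all $j$ with $\lambda_j>0$. Therefore
\[
X\cap Q=\Delta\cup\bigcup_j\iota_j(Q_j),\qquad \Delta=\conv\{\iota_0(x_*),\dots,\iota_d(x_*)\}.
\]
This is a simplex with pairwise disjoint polytopes attached at its vertices, so it is contractible.

\textbf{Step 2:} The gluing.

The quantities $x$, $c_j$ and $c_jx$ are affine functions of $\iota_j(x)$, with coefficients that do not depend on $j$. So for each $b=1,\dots,E$ and $i=0,\dots,T$ there is a neuron on $\R^m$ whose preactivation at $\iota_j(x)$ is
\[
\pi_i(x_b)-c_j\delta_i(x_b)=f_{ij}(x_b)
\]
for all $j$ and all $x=(x_1,\dots,x_E)\in P^E$. Let $\Psi_0$ consist of these neurons and of $3E$ neurons that copy the second block. All its preactivations are nonpositive at the vertices of $\Delta$. So $\Psi_0$ maps $\Delta$ to the single point $0=\Psi_0(\iota_j(x_*))$, and
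\[
\Psi_0(X\cap Q)=\bigcup_j\Psi_0(\iota_j(Q_j)).
\]
The copied block determines $x$, so $\Psi_0\circ\iota_j$ is an embedding of $Q_j$. Let $j<j'$, $x\in Q_j$ and $x'\in Q_{j'}$. By \eqref{glue} and the inclusion $\Gamma_j\subset\Gamma_{j'}$,
\[
\Psi_0(\iota_j(x))=\Psi_0(\iota_{j'}(x'))\iff x=x'\in\Gamma_j^E\iff x=x'\in A_j\cap A_{j'} .
\]
Hence $\Psi_0(X\cap Q)$ is homeomorphic to the space obtained from $\bigcup_jA_j$ by attaching a separate copy of each $Q_j$ along $A_j$.

\textbf{Step 3:} The homotopy type.

By Lemma \ref{hull} and (F3), each $Q_j$ strongly deformation retracts onto $A_j$. So $\Psi_0(X\cap Q)\simeq\bigcup_jA_j\simeq L$. By Step 1 and Lemma \ref{confine}, $\Psi_0$ extends to an output layer $\Psi$ with $\Psi(X)\simeq L$.
\end{proof}

\end{document}
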